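# Adversarially Robust PAC Learning with Arbitrary Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust PAC learning when one example consists of many labeled instances, each of which may be perturbed, and the loss is an *arbitrary* function of the set of misclassified instances. Neither the number of instances nor the size of the perturbation sets is bounded. Special cases include the usual robust loss, sequence-level error, overlap scores for segmentation, and multiple-instance losses.

We determine *exactly* the losses under which every VC class is robustly learnable. The loss must be monotone, and its *ladder dimension*, a new parameter that measures how far it is from having diminishing returns, must be finite at every scale. Otherwise, some class of VC dimension one is not learnable. For $\{0,1\}$-valued losses we prove a gap theorem: at each fixed accuracy and confidence, either $\mathcal O(d\log d)$ examples suffice for all classes of VC dimension $d$, or learning already fails in dimension one. Real-valued losses have no such gap. Their sample complexity can be finite and yet grow faster than any prescribed function of $d$.

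Majority votes do not preserve these losses. Our learners instead *condition* the binomial-bagging distribution of Hanneke and Shaeiri, and Ramsey arguments show that the conditioned distributions can be rounded to one classifier.

## 1 Introduction

We characterize the losses for which finite VC dimension guarantees robust learnability. For $\{0,1\}$-valued losses, whenever this guarantee holds, it holds with a number of examples nearly linear in the VC dimension.

**Background.** VC theory describes which *classes* are learnable under the classification loss. Often, however, a classifier is judged on many related inputs at once: the perturbations of an image, the pixels of a scan, or the steps of a computation. Uniform convergence then pays for the logarithm of the number of inputs involved, and gives nothing when that number is unbounded. For the worst-case robust loss, improper learning removes this cost [MHS19, HS26, Mon26]. We ask what property of the *loss* is responsible.

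**Formal framework.** Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ and a perturbation map $\mathcal U:\mathcal X\to2^{\mathcal X}$. An *aggregator* is a function $\phi:2^{[k]}\to[0,1]$ with $\phi(\varnothing)=0$, where $k\ge1$ is arbitrary. It is *monotone* if $E\subseteq E'$ implies $\phi(E)\le\phi(E')$, and *binary* if its values lie in $\{0,1\}$.

Let $\Gamma$ be a family of aggregators. An example is a tuple $Z=(\phi;(x_1,y_1),\dots,(x_k,y_k))$ with $\phi\in\Gamma$, and the loss of a classifier $f$ on it is
$$
\ell_Z(f):=\phi\bigl(\{j\in[k]: f(z)\neq y_j\text{ for some }z\in\mathcal U(x_j)\}\bigr).
$$
Examples are drawn independently from an unknown distribution $\mathcal D$. The instances within an example may be arbitrarily dependent. The learner seeks a classifier whose risk $R(f):=\mathbb E_{Z\sim\mathcal D}\,\ell_Z(f)$ is close to $R^\star:=\inf_{h\in\mathcal H}R(h)$. Ordinary adversarially robust learning is the case $k=1$.

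**The central question.**

> *For which families $\Gamma$ is every class of finite VC dimension learnable under every perturbation map, and how many examples are needed?*

**Prior work.** For $k=1$, Montasser, Hanneke, and Srebro [MHS19] proved learnability with a bound exponential in the VC dimension $d$, and showed that proper learners can fail. Montasser [Mon26] and Hanneke and Shaeiri [HS26] obtained linear dependence on $d$ by bagging, and the latter found the optimal agnostic rate. Uniform convergence gives bounds that grow with $\log k$ [ST12] or with $\log\sup_x|\mathcal U(x)|$ [AKM19]. We know of no earlier characterization of the losses for which this growth can be avoided.

**A distinction from worst-case robustness.** Bagging works for $k=1$ because a robust error of the majority is witnessed at a single point, where many voters must also err. General losses lack this property. Suppose that three errors are needed to incur a loss. Three voters, each wrong on a different pair among three points, all have loss zero, while their majority has loss one.

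**Our contributions.** The answer is governed by the following parameter.

**Definition (Ladder dimension).** An *$\epsilon$-ladder of length $n$* for a monotone set function $\phi$ consists of sets $A_0\subseteq A_1\subseteq\dots\subseteq A_n$ and $B_1\supseteq\dots\supseteq B_n$ such that
$$
\phi(A_t\cup B_t)\ \ge\ \phi(A_{t-1}\cup B_t)+\epsilon\qquad\text{for all }t\in[n].
$$
We write $\operatorname{lad}_\epsilon(\phi)$ for the supremum of such lengths, and $\operatorname{lad}_\epsilon(\Gamma):=\sup_{\phi\in\Gamma}\operatorname{lad}_\epsilon(\phi)$. For binary families the value does not depend on $\epsilon\in(0,1]$, and we write $\operatorname{lad}(\Gamma)$.

Along a ladder, one group of errors grows while another shrinks, and every new batch of errors still costs $\epsilon$. The usual robust loss has ladder dimension one.

**Theorem 1 (Main result).** *For every family $\Gamma$ of aggregators, the following are equivalent.*

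1. *Every class of finite VC dimension is agnostically learnable under $\Gamma$, for every perturbation map.*
2. *Every class of VC dimension one is agnostically learnable under $\Gamma$, for every perturbation map.*
3. *Every $\phi\in\Gamma$ is monotone, and $\operatorname{lad}_\epsilon(\Gamma)<\infty$ for every $\epsilon>0$.*

*When they hold, the sample complexity is bounded in terms of the VC dimension, the accuracy, the confidence, and the function $\epsilon\mapsto\operatorname{lad}_\epsilon(\Gamma)$ alone.*

**Theorem 2 (Binary losses).** *For every $L\ge1$ there is a constant $c(L)$ with the following property. If $\Gamma$ is binary and monotone and $\operatorname{lad}(\Gamma)\le L$, then every class of VC dimension $d\ge1$ can be learned, under every perturbation map, to excess risk $\epsilon$ with probability $1-\delta$ from*
$$
d\,\log(2d)\,(2/\epsilon)^{c(L)}\log(2/\delta)
$$
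*examples.*

Any such family with a nonzero member contains ordinary classification as a special case, so the dependence on $d$ is optimal up to the logarithm. Real-valued losses behave differently.

**Theorem 3 (No general rate).** *For every $g:\mathbb N\to\mathbb N$ there is a family $\Gamma$ satisfying the conditions of Theorem 1 such that, for every $d\ge2$, some class of VC dimension at most $d$ and some perturbation map require more than $g(d)$ examples at $\epsilon=\delta=1/10$.*

**Broader impact.** Theorem 1 separates the choice of a loss from the choice of a model. A proposed loss can be tested for ladders without reference to any class, distribution, or adversary. If it passes, it can be used with all of them.

### 1.1 Technical Overview

Both upper bounds start from one statistical lemma, which we prove here in full.

**Binomial bagging.** Fix a deterministic rule $\mathsf{RERM}$ that maps each finite sequence of examples to a member of $\mathcal H$ of minimum total loss. For a sample $S$, let $\mu_S$ be the law of the output of $\mathsf{RERM}$ on a uniformly random subsequence of $S$.

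A hypothesis drawn from $\mu_S$ may have large risk. Nevertheless, its loss is hard to *discover*. A *$(T,q)$-probe* is an adaptive procedure that reads $h\in\mathcal H$ in $T$ rounds, on at most $q$ points per round, and outputs a number $v(h)\in[0,1]$. It is *sound* for $Z$ if $v(h)\le\ell_Z(h)$ for all $h\in\mathcal H$.

**Lemma 4 (Bagging resists probes).** *For each sample $S$ of size $n$ and each example $Z$, let $v_{S,Z}$ be a $(T,q)$-probe that is sound for $Z$. Then*
$$
\mathbb E_{S\sim\mathcal D^n}\,\mathbb E_{Z\sim\mathcal D}\,\mathbb E_{h\sim\mu_S}\,v_{S,Z}(h)\ \le\ R^\star+\sqrt{\frac{8Td\ln((n+1)q+1)}{n+1}} .
$$

*Proof.* Fix $Z_1,\dots,Z_{n+1}$. Let $v_i$ be the probe whose test example is $Z_i$ and whose sample consists of the other $n$ examples. Draw $P\subseteq[n+1]$ uniformly, let $h_P$ be the $\mathsf{RERM}$ of the examples in $P$, and put $\sigma_i:=1-2\cdot\mathbb 1\{i\in P\}$.

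① *Retained and omitted examples.* As in [HS26],
$$
\sum_i\mathbb E[v_i(h_P)\mid i\notin P]=2\,\mathbb E\sum_{i\in P}v_i(h_P)+2\,\mathbb E\sum_i\sigma_iv_i(h_P).
$$
By soundness and the definition of $\mathsf{RERM}$, the first term is at most $\sum_i\ell_{Z_i}(h)$ for every $h\in\mathcal H$.

② *Counting transcripts.* Run the $n+1$ probes in parallel. Given the earlier answers, each round reads at most $(n+1)q$ fixed points. By Sauer's lemma, the vector $(v_i(h))_i$ takes at most $((n+1)q+1)^{dT}$ values as $h$ ranges over $\mathcal H$. Massart's lemma therefore bounds the second term by $\sqrt{8(n+1)Td\ln((n+1)q+1)}$.

③ *Averaging.* Take expectations over the examples and divide by $n+1$. Each summand on the left has the expectation in the statement. ∎

**From probes to classifiers.** It remains to build a classifier whose *entire* loss is bounded by what a probe can discover.

For binary losses, we draw $h\sim\mu_S$ and reveal it gradually, each time reading likely labels that would complete a set of loss one. We then select several moments at widely separated time scales and let their conditional majorities vote. If the result has loss one although the revealed labels do not, a Ramsey argument produces a long ladder. The number of rounds does not depend on $d$, which gives Theorem 2.

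For real-valued losses, we condition $\mu_S$ on a fine net and keep only the nearly unanimous labels. This gives *partial* classifiers of small risk. Finite ladder dimension lets us merge finitely many of them into a total one.

### 1.2 Further Implications

**Submodular losses.** If $\phi$ is monotone and submodular, the $t$-th increment of a ladder is at most $\phi(A_t)-\phi(A_{t-1})$. Hence $\operatorname{lad}_\epsilon(\phi)\le1/\epsilon$, and VC classes are robustly learnable under the family of all such aggregators.

**Tolerating some errors.** For $j\le k$, the aggregator $\mathbb 1\{|E|\ge j\}$ has ladder dimension $j$. Indeed, $|A_t|$ increases at each step while $|A_{t-1}|<j$, and the proof of Lemma 5(c) gives a matching ladder. So tolerating a fixed *number* of errors costs $\mathcal O(d\log d)$ examples. In contrast, tolerating a fixed *fraction* in $(0,1)$ makes some class of VC dimension one unlearnable under some perturbation map. The same is true of the multiple-instance aggregators $\mathbb 1\{E=[k]\}$.

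**Hierarchical losses.** Arrange $[k]$ in a rooted tree, and charge one when $E$ contains two incomparable nodes. The ladder dimension is at most two, whatever the tree. In a ladder of length three, $A_2$ and $B_1$ would lie on two root paths. For $t=1,2$, there would be incomparable nodes $a_t\in A_t$ and $b_t\in B_t$, all below the point where the paths separate. Then $a_1,b_2\in A_1\cup B_2$ would be incomparable, a contradiction.

**Segmentation.** Suppose each $\phi\in\Gamma$ is uniformly within $\epsilon$ of an average of binary monotone aggregators of ladder dimension at most $L$. Replacing $\phi$ in each example by a random one of these, Theorem 2 gives excess risk $3\epsilon$.

This covers the intersection-over-union loss. Consider an image with $p\ge1$ positive pixels, $a$ false negatives, and $b$ false positives. Put $u:=a/p$ and $v:=1-e^{-b/p}$. The loss equals
$$
G(u,v):=1-\frac{1-u}{1-\ln(1-v)},
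$$
which extends to a continuous monotone function on $[0,1]^2$. Each of $u,v$ is the probability that a suitable random set of pixels contains an error. Estimate each from $K$ independent such sets, and compare $G$ at the estimates with a uniform threshold.

The resulting binary aggregator has ladder dimension at most $2K$, since at each step $A_t$ must meet a new one of the $2K$ sets. Its mean tends to $G(u,v)$ uniformly as $K\to\infty$. Thus, at any fixed accuracy and confidence, $\mathcal O(d\log d)$ images suffice, for every resolution and every perturbation map.

### 1.3 Additional Related Work

**Other robust and structured losses.** Losses between the average case and the worst case are studied in [RCPH22, RST23], and adversaries with a query budget in [APU20]. For chain-of-thought supervision, [HMM26] obtain bounds independent of the length of the chain. The characterization in [MHS22] is complementary to ours: it fixes the loss and asks which pairs $(\mathcal H,\mathcal U)$ are learnable.

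**Techniques.** Lemma 4 adapts the leave-one-out argument of [HS26] from single witnesses to adaptive probes. Rounding a distribution after conditioning on a few coordinates is known as pinning or correlation rounding [Mon08, BRS11]. Random times at separated scales appear in [Dru12]. The use of homogeneous sequences in Section 3.3 follows the bounded-alternation principle of model theory [Sim15], and combining minimax with a net follows [MY16]. Our ladders are related to the semi-ladders of graph theory [FPST19]. The lower bounds hide the target among many decoys, as in [MHS19].

### 1.4 Conclusion, Discussion, and Future Directions

The robust learnability of VC classes rests on a weak form of diminishing returns, and this condition cannot be weakened. Our results are information-theoretic, and the constants from Ramsey's theorem are very large. For the usual robust loss, the rates of [HS26] are sharper than Theorem 2. The following questions remain open.

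* Can the factor $\log d$ be removed from Theorem 2, and can the exponent of $1/\epsilon$ be made independent of $L$?
* Which real-valued losses admit nearly linear dependence on $d$?
* Our lower bounds use nontrivial perturbation maps. What is the characterization when only $\mathcal U(x)=\{x\}$ is allowed?

### 1.5 Organization

Section 2 collects conventions and tools. Sections 3.1 and 3.2 prove Theorem 2. Section 3.3 proves sufficiency in Theorem 1, and Section 3.4 proves necessity and Theorem 3.

## 2 Preliminaries

### 2.1 Notation

A *literal* is a pair $(z,y)\in\mathcal X\times\{0,1\}$. We identify a classifier with its graph, so $e\subseteq h$ means that $h$ agrees with all literals in $e$. For a distribution $\mu$ on $\mathcal H$, we write $\mu(e):=\mu\{h:e\subseteq h\}$. For sets of integers, $I<J$ means $\max I<\min J$. In the upper bounds, $d\ge1$ bounds the VC dimension of $\mathcal H$.

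### 2.2 Learning Framework

A class is *agnostically learnable* if, for all $\epsilon,\delta\in(0,1)$, some randomized learner with a fixed sample size achieves $R(\hat f)\le R^\star+\epsilon$ with probability $1-\delta$, for every $\mathcal D$. The output need not lie in $\mathcal H$. To avoid measurability questions, distributions have countable support. No bound depends on the support.

We use the usual *validation* step. Suppose a procedure returns a bounded list that, with probability at least $p$, contains a classifier of risk at most $R^\star+\epsilon$. Repeat it $\lceil\ln(2/\delta)/p\rceil$ times and choose the best candidate on fresh data. By Hoeffding's inequality, the excess risk is at most $2\epsilon$ with probability $1-\delta$.

### 2.3 Combinatorial Complexity Parameter

We extend the loss to arbitrary sets $W$ of literals:
$$
\ell_Z(W):=\phi\bigl(\{j:(z,1-y_j)\in W\text{ for some }z\in\mathcal U(x_j)\}\bigr),\qquad R(W):=\mathbb E_Z\,\ell_Z(W).
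$$

**Lemma 5.** *Let $\Gamma$ be monotone.*

*(a) The function $\ell_Z$ is monotone, $\operatorname{lad}_\epsilon(\ell_Z)\le\operatorname{lad}_\epsilon(\Gamma)$, and every $W$ has a finite subset of the same loss.*

*(b) $\operatorname{lad}_{2\epsilon}(R)\le\operatorname{lad}_\epsilon(\Gamma)/\epsilon$.*

*(c) If $\Gamma$ is binary, every set of loss one has a subset of loss one with at most $\operatorname{lad}(\Gamma)$ literals.*

*Proof.* (a) The map from $W$ to its set of erroneous coordinates preserves unions, so it sends ladders to ladders. One literal per erroneous coordinate suffices to retain the loss.

(b) Take a $2\epsilon$-ladder of length $n$ for $R$. For each $Z$, the steps at which $\ell_Z$ increases by at least $\epsilon$ form an $\epsilon$-ladder, by monotonicity. Hence $2\epsilon n\le\operatorname{lad}_\epsilon(\Gamma)+\epsilon n$.

(c) A minimal set $\{\lambda_1,\dots,\lambda_n\}$ of loss one gives the ladder $A_t=\{\lambda_i:i\le t\}$, $B_t=\{\lambda_i:i>t\}$. ∎

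### 2.4 Standard Tools

We use the minimax theorem for finite games and the following facts. Here $C$ is a universal constant.

* *Sauer's lemma* [Sau72]. A class of VC dimension $d$ has at most $(u+1)^d$ restrictions to $u$ points.
* *Assouad's bound* [Ass83]. Its dual class has VC dimension less than $2^{d+1}$.
* *Massart's lemma* [Mas00]. For finite $V\subseteq[0,1]^u$ and independent uniform signs, $\mathbb E\max_{v\in V}\sum_i\sigma_iv_i\le\sqrt{2u\ln|V|}$.
* *Sampling bounds* [VC71, BEHW89]. Take $u$ independent points and a set system of VC dimension $d$. The largest deviation of an empirical frequency from its mean has expectation at most $C\sqrt{d\ln(u+1)/u}$. The largest measure of a set missed by the sample has expectation at most $Cd\ln(u+1)/u$. In particular, the sets of measure above $\eta$ can all be hit by a number of points bounded in terms of $d$ and $\eta$.
* *Covering* [Dud78]. Under any probability measure, such a set system has an $L_1$ cover of radius $\rho$ whose size is bounded in terms of $d$ and $\rho$.
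* *Ramsey's theorem* [Ram30]. Given $j$, $u$, and a number of colors, every coloring of the $j$-subsets of a large enough set is constant on the $j$-subsets of some $u$-element set. Such a set is called *homogeneous*.

## 3 Proofs of the Main Results

**Plan of the proofs.** We first define the learner for binary losses. Its analysis has a deterministic part, which turns a failure into a ladder, and a probabilistic part, which reduces to Lemma 4. We then treat real-valued losses, and end with the lower bounds.

### 3.1 The Learner for Binary Losses

Let $\Gamma$ be binary and monotone with $\operatorname{lad}(\Gamma)\le L$. For a given example $Z$, call a set of literals *bad* if its loss is one, and *safe* otherwise.

**Constants.** Put $\theta_L:=1/2$ and $\theta_{r-1}:=\theta_r^{L+1}/2$ for $r\in[L]$. Let $n_0:=\lceil(L+1)^2/\theta_0\rceil$, so that $n_0\ge3L+2$. We record one fact.

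> $(\star)$ Among any $n_0$ events of probability at least $\theta_r$, some $L+1$ have an intersection of probability at least $\theta_{r-1}$.

To see this, choose $L+1$ indices independently and uniformly. By Jensen's inequality, the expected probability of the intersection is at least $2\theta_{r-1}$. Repeated indices contribute at most $(L+1)^2/n_0\le\theta_{r-1}$.

Put $s_0:=0$. For $r\in[L]$, choose $s_r$ so that every coloring of the $(L+2)$-subsets of an $(s_r-s_{r-1})$-element set with $2^{1+Ls_{r-1}}$ colors has a homogeneous set of size $n_0+1$. Let $w:=2s_L$. All these constants depend only on $L$.

The integers $b,m,n$ are chosen at the end. Put
$$
T:=(b+1)^w,\qquad q:=L(L+1)^2(T+1)^{wL}.
$$

**Templates.** The learner produces distributions $\mu_1,\mu_2,\dots$ on $\mathcal H$. Let $g_t$ be the pointwise majority classifier of $\mu_t$.

A *template* is a tuple $\tau=(\theta;I_1,\dots,I_r)$, where $\theta\in\{\theta_0,\dots,\theta_L\}$, $0\le r\le L$, and each $I_j\subseteq[T]$ is a set of at most $w$ times. There are at most $q/L$ templates. A *realization* of $\tau$ is a tuple of finite sets of literals $e_1,\dots,e_r$ with $\mu_t(e_j)\ge\theta$ for all $j$ and all $t\in I_j$.

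For every example $Z$, we define increasing sets of literals $K_t(Z)$ and lists of points $Q_t(Z)$, both determined by $Z$ and $\mu_1,\dots,\mu_t$. Start with $K_1:=\varnothing$. Let $\tau$ be a template all of whose times precede $t$.

* It is *fatal* at $t$ if $K_t\cup e_1\cup\dots\cup e_r$ is bad for some realization.
* It is *threatened* at $t$ if it is not fatal at $t$, but $K_t\cup e_1\cup\dots\cup e_r\cup e$ is bad for some realization and some finite set $e$ with $\mu_t(e)\ge\theta$.

For each threatened template, fix one such *witness* $e$. By Lemma 5(c), we may take $|e|\le L$. Let $Q_t(Z)$ list the points of all these witnesses, padded to length $q$ by a fixed point, and put
$$
K_{t+1}:=K_t\cup\{(z,g_{t+1}(z)):z\in Q_t(Z)\}.
$$
A fatal template stays fatal, because $K_t$ increases.

> **Conditioned Binomial Bagging**
>
> **Input:** independent samples $S\sim\mathcal D^n$ and $S_1,\dots,S_T\sim\mathcal D^m$.
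>
> 1. Set $\mu_1:=\mu_S$ and draw $h\sim\mu_1$.
> 2. For $t=1,\dots,T$, let $\mu_{t+1}$ be $\mu_t$ conditioned on agreeing with $h$ on $Q_t(Z')$ for all $Z'\in S_t$.
> 3. Draw $D_1,\dots,D_w$ independently and uniformly from $[b]$, and set $t_i:=\sum_{j\le i}D_j(b+1)^{w-j}$.
> 4. Return the pointwise majority $\hat f$ of $g_{t_1},\dots,g_{t_w}$.

Write $\mathcal T:=\{t_1,\dots,t_w\}$ and $t_{w+1}:=t_w+1\le T$. For $t=t_i\in\mathcal T$, write $t^+:=t_{i+1}$.

### 3.2 Proof of Theorem 2

Call a run *calm* for $Z$ if the following hold for every $i\in[w]$ and every template whose times lie in $\{t_1,\dots,t_{i-1}\}$.

* (C1) The template is not threatened at $t_i$.
* (C2) If it is fatal at $t_{w+1}$, then it is already fatal at $t_i$.

Condition (C2) holds trivially for $i=w+1$ as well.

**Lemma 6.** *If the run is calm for $Z$ and $K:=K_{t_{w+1}}(Z)$ is safe, then $\hat f$ is safe.*

*Proof.* Call a finite set $e$ *$r$-persistent* if $\mu_t(e)\ge\theta_r$ for at least $s_r$ times $t\in\mathcal T$. We show by induction on $r\le L$ that

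> the union of $K$ with any $r$ sets that are $r$-persistent is safe.

This suffices. Each literal of $\hat f$ is $L$-persistent, as is the empty set. So every subset of $\hat f$ of size at most $L$ is safe, and Lemma 5(c) applies.

The case $r=0$ is the hypothesis. Let $r\ge1$, and suppose that $e_1,\dots,e_r$ are $r$-persistent and $K\cup e_1\cup\dots\cup e_r$ is bad.

① **Many early failures.** Let $I_j$ consist of the first $s_{r-1}$ times $t\in\mathcal T$ with $\mu_t(e_j)\ge\theta_r$. If $r\ge2$, reorder the sets so that $I_r$ has the largest maximum. There is then a set $J\subseteq\mathcal T$ of $s_r-s_{r-1}$ times, all later than $I_1,\dots,I_{r-1}$, at which $\mu_t(e_r)\ge\theta_r$.

For each $i\in J$, the template $(\theta_r;I_1,\dots,I_{r-1},J\cap[i])$ is fatal at $t_{w+1}$. By (C2), it has a realization $e^i_1,\dots,e^i_r$ such that
$$
K_{i^+}\cup e^i_1\cup\dots\cup e^i_r\ \text{ is bad.}\tag{1}
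$$

② **Making the realizations jointly likely.** Color each subset $\{a<i_1<\dots<i_{L+1}\}$ of $J$ by the truth values of the inequalities
$$
\mu_t\Bigl(\bigcup_c e_j^{i_c}\Bigr)\ge\theta_{r-1}\quad(j<r,\ t\in I_j),\qquad\qquad
\mu_a\Bigl(\bigcup_c e_r^{i_c}\Bigr)\ge\theta_{r-1}.
$$
There are at most $1+Ls_{r-1}$ inequalities, so there is a homogeneous $J'\subseteq J$ of size $n_0+1$. By $(\star)$, each inequality holds for some subset of $J'$ with $a=\min J'$. By homogeneity, all of them hold for all subsets of $J'$.

Name the first $2L+2$ elements of $J'$ as $a_1<i_1<\dots<a_{L+1}<i_{L+1}$, and put
$$
E_j:=\bigcup_{c=1}^{L+1}e_j^{i_c}\quad(j<r),\qquad G_c:=\bigcup_{c'\ge c}e_r^{i_{c'}}\quad(c\in[L+1]).
$$
Then $(E_1,\dots,E_{r-1})$ realizes the template $\tau:=(\theta_{r-1};I_1,\dots,I_{r-1})$. Moreover, $\mu_{a_c}(G_c)\ge\theta_{r-1}$. For this, extend $\{a_c,i_c,\dots,i_{L+1}\}$ by $c-1$ later elements of $J'$ and use the last inequality above.

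③ **The ladder.** Define
$$
A_0:=\varnothing,\qquad A_c:=K_{i_c^+},\qquad B_c:=E_1\cup\dots\cup E_{r-1}\cup G_c.
$$
The sets $A_c$ increase, the sets $B_c$ decrease, and $A_c\cup B_c$ is bad by (1).

Every realization of $\tau$ consists of $r-1$ sets that are $(r-1)$-persistent. By induction, $\tau$ is not fatal at $a_c$. By (C1), it is not threatened at $a_c$ either. Since $\mu_{a_c}(G_c)\ge\theta_{r-1}$, the set $K_{a_c}\cup B_c$ is safe. As $A_{c-1}\subseteq K_{a_c}$, the set $A_{c-1}\cup B_c$ is safe too.

This is a ladder of length $L+1$ for $\ell_Z$, contradicting Lemma 5(a). ∎

*Proof of Theorem 2.* Let $Z\sim\mathcal D$ be independent of the run. Let $\mathcal F_t$ be generated by $S,S_1,\dots,S_{t-1}$ and the values of $h$ read before round $t$. Given $\mathcal F_t$ and $Z$, the law of $h$ is $\mu_t$.

① **The sets $K_t$ are correct.** Let $\mathcal G$ be the event that $g_{t+1}$ agrees with $h$ on $Q_t(Z)$ for all $t\in[T]$.

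Fix $t$ and a position $j\in[q]$, and condition on $\mathcal F_t$ and $h$. The $j$-th points of $Q_t(Z')$, for $Z'\in S_t$, and the $j$-th point of $Q_t(Z)$ are i.i.d. Every hypothesis in the support of $\mu_{t+1}$ agrees with $h$ on the first $m$ of them, and $\mu_{t+1}$ does not depend on $Z$. By the sampling bounds, the expected $\mu_{t+1}$-mass that disagrees with $h$ on the last point is at most $Cd\ln(m+1)/m$.

Markov's inequality and a union bound give
$$
\mathbb P(\mathcal G^c)\le\frac{2CTqd\ln(m+1)}{m}\le\frac1T
$$
for some $m=\mathcal O(T^2qd\log(Tqd))$.

② **Threats are rare.** Fix a template $\tau$, and let $N_\tau$ count the times $t\in[T]$ at which it is threatened. Whether it is threatened at $t$, and its witness, are determined by $\mathcal F_t$ and $Z$. The witness is then contained in $h$ with conditional probability at least $\theta_0$.

On $\mathcal G$, such a containment makes $\tau$ fatal at $t+1$, so it happens at most once. Therefore
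$$
\theta_0\,\mathbb EN_\tau\le1+T\,\mathbb P(\mathcal G^c)\le2.
$$

③ **Most runs are calm.** The digits $D_i$ are independent of $Z$ and of steps 1 and 2 of the learner. Fix $i$, the digits $D_1,\dots,D_{i-1}$, and a template $\tau$ with times in $\{t_1,\dots,t_{i-1}\}$.

The time $t_i$ is uniform on $b$ values, so (C1) fails with probability at most $\mathbb EN_\tau/b$. If (C2) fails, the first time at which $\tau$ is fatal lies in
$$
(t_i,t_{w+1}]\subseteq\bigl(t_i,\ t_i+(b+1)^{w-i}\bigr].
$$
The latter intervals are disjoint for different values of $D_i$, so this has probability at most $1/b$.

For each $i$ there are at most $(L+1)^22^{wL}$ templates to consider. The run thus fails to be calm with probability at most $C_L/b$, where $C_L:=w(L+1)^22^{wL}(1+2/\theta_0)$.

④ **The learner is a probe.** Fix $S_1,\dots,S_T$, and consider the following procedure on an input $h\in\mathcal H$. Run step 2 of the learner, returning zero if some conditioning event has mass zero. Then read $h$ on $Q_1(Z),\dots,Q_T(Z)$, and return the loss on $Z$ of the literals read in this last round.

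This is a $(T+1,(m+T)q)$-probe $v_{S,Z}$, and it is sound by monotonicity. On $\mathcal G$, the literals read contain $K_{t_{w+1}}$. If the run is also calm, Lemma 6 gives $\ell_Z(\hat f)\le v_{S,Z}(h)$. By Lemma 4,
$$
\mathbb E\,R(\hat f)\le R^\star+\sqrt{\frac{8(T+1)d\ln\bigl((n+1)(m+T)q+1\bigr)}{n+1}}+\frac1T+\frac{C_L}b.
$$

⑤ **Parameters.** Take $b:=\lceil3C_L/\epsilon\rceil$. Then $T$ and $q$ are at most $(2/\epsilon)^{c}$ for some $c$ depending only on $L$. After enlarging $c$, a total of $n+Tm\le d\log(2d)(2/\epsilon)^c$ examples gives $\mathbb ER(\hat f)\le R^\star+\epsilon$.

Since $R\ge0$, Markov's inequality gives $R(\hat f)\le R^\star+2\epsilon$ with probability at least $\epsilon/3$. Validation and a rescaling of $\epsilon$ finish the proof. ∎

### 3.3 Real-Valued Losses

We now prove that condition 3 of Theorem 1 implies condition 1. By Lemma 5, there is a finite function $\bar L$ with $\operatorname{lad}_\beta(\Phi)\le\bar L(\beta)$ for all $\beta>0$, whenever $\Phi$ is $R$ or one of the functions $\ell_Z$. In this subsection, *bounded* means bounded in terms of $d$, $\epsilon$, and $\bar L$. For a sequence of sets $(F_t)$, write $F_I:=\bigcap_{t\in I}F_t$.

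**Lemma 7 (Merging).** *For all $M$ and $\epsilon$ there is $N=N(M,\epsilon,\bar L)$ with the following property. Let $\Phi$ be as above, and let $F_1,\dots,F_N$ be sets of literals. Then there are nonempty blocks $I_1<\dots<I_M$ in $[N]$ with*
$$
\Phi(F_{I_1}\cup\dots\cup F_{I_M})\le\max_t\Phi(F_t)+\epsilon.
$$

*Proof.* Put $\beta:=\epsilon/(2M)$ and fix an integer $u>\bar L(\beta)+1$. A *$j$-configuration* is a tuple $I_1<\dots<I_j$ with $|I_i|=u^i$ for $i<j$ and $|I_j|=u^{j-1}$. Its *value* is $\Phi(F_{I_1}\cup\dots\cup F_{I_j})$.

Apply Ramsey's theorem once for each $j\le M$. We obtain a subsequence of length $4u^M$ on which, for each $j$, the values of all $j$-configurations differ by at most $\beta$. Let $v_j$ be their maximum. Since $v_1\le\max_t\Phi(F_t)$, it suffices to show $v_{j+1}\le v_j+2\beta$.

In the subsequence, choose blocks
$$
I_1<\dots<I_{j-1}<P<C_1<\dots<C_u<P'
$$
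with $|I_i|=u^i$, $|C_t|=u^{j-1}$, and $|P|=|P'|=u^j$. Put $W:=\bigcup_{i<j}F_{I_i}$ and
$$
A_t:=W\cup F_{C_{t+1}\cup\dots\cup C_u}\quad(0\le t<u),\qquad B_t:=F_{C_1\cup\dots\cup C_t}\quad(1\le t<u).
$$
We have $A_{t-1}\cup B_t\subseteq W\cup F_{C_t}$, so $\Phi(A_{t-1}\cup B_t)\le v_j$. These sets cannot form a $\beta$-ladder, because $u-1>\bar L(\beta)$. Hence $\Phi(A_t\cup B_t)<v_j+\beta$ for some $t$.

Enlarge $C_1\cup\dots\cup C_t$ and $C_{t+1}\cup\dots\cup C_u$ to size $u^j$ each, using $P$ and $P'$. This only shrinks the intersections, and it gives a $(j+1)$-configuration of value below $v_j+\beta$. Thus $v_{j+1}\le v_j+2\beta$. ∎

We will consider two set systems. One consists of the sets $\{h:h(z)\ne y\}$ in $\mathcal H$, and the other of the sets $\{(h,h'):h(z)\ne h'(z)\}$ in $\mathcal H^2$. By the bounds of Assouad and Sauer, both have VC dimension at most some $v=v(d)$. Put $\kappa:=3v+1$.

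**Lemma 8 (Small sets).** *There is a function $\omega$, depending only on $v$, with $\omega(\eta)\to0$ as $\eta\to0$, such that the following holds. In a set system of VC dimension at most $v$ whose members have measure at most $\eta$, the probability that $\kappa$ independent points lie in a common member is at most $\omega(\eta)$.*

*Proof.* Draw $u:=\lfloor\eta^{-3}\rfloor$ points. By the sampling bounds, with probability $1-o(1)$, every member contains at most $2u^{2/3}$ of them. In that case, by Sauer's lemma, at most $(u+1)^v(2u^{2/3})^\kappa=\mathcal O(u^{\kappa-1/3})$ of the $\binom u\kappa$ index sets lie in a common member. This is a vanishing fraction. ∎

The next lemma lets a probe certify the loss of a large set of literals.

**Lemma 9 (Certificates).** *There is a bounded $q$ such that, for every $Z$ and $W$, some $Q\subseteq W$ of size at most $q$ has the following property: every $h\in\mathcal H$ with $Q\subseteq h$ satisfies $\ell_Z(h)\ge\ell_Z(W)-2\epsilon$.*

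*Proof.* By Lemma 5(a), we may assume that $W$ is finite. Let $\mathcal H':=\{h\in\mathcal H:\ell_Z(h)<\ell_Z(W)-2\epsilon\}$, which we may assume is nonempty. Put $N:=N(\kappa,\epsilon,\bar L)$, and choose $\eta>0$ with $\binom N\kappa\omega(\eta)<1$.

Suppose that some distribution on $\mathcal H'$ misses each literal of $W$ with probability at most $\eta$. By Lemma 8, there are $F_1,\dots,F_N\in\mathcal H'$ such that no literal of $W$ is missed by $\kappa$ of them. Then $W\subseteq F_{I_1}\cup\dots\cup F_{I_\kappa}$ for any $\kappa$ disjoint blocks. Lemma 7 gives $\ell_Z(W)\le\ell_Z(W)-\epsilon$, which is impossible.

By minimax, there is therefore a distribution on $W$ under which each $h\in\mathcal H'$ misses more than $\eta$ of the mass. The sets $W\setminus h$ form a system of VC dimension at most $d$. A set $Q\subseteq W$ of bounded size thus hits all of them. ∎

*Proof of Theorem 1, $3\Rightarrow1$.* Let $\epsilon\le1/5$. Take $q\ge1$ from Lemma 9, and put
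$$
\eta:=\min\{\epsilon/q,\ 1/(d+2)\},\qquad a:=2^{d+1},\qquad M:=a+\kappa,\qquad N:=N(M,\epsilon,\bar L).
$$
Choose $N'$ so that every coloring of the $a$-subsets of $[N']$ with $2^a$ colors has a homogeneous set of size $N$. Then choose $\rho>0$ with
$$
\binom{N'}\kappa\Bigl(\frac4{\epsilon\eta}\Bigr)^\kappa\omega(2\rho)<1.\tag{2}
$$

① **Partial classifiers.** Draw $S\sim\mathcal D^n$ and put $\mu:=\mu_S$. Apply the covering bound to the dual class. It gives a set $X_0\subseteq\mathcal X$ of bounded size such that each $z$ has some $z'\in X_0$ with $\mu\{h:h(z)\ne h(z')\}\le\rho$.

Partition the support of $\mu$ into *cells* according to the restriction to $X_0$. For a cell $c$, let $p_c$ be the set of literals whose probability under $\mu(\cdot\mid c)$ is at least $1-\eta$. It is a partial classifier, and any $d+1$ of its literals are contained in a member of $\mathcal H$.

② **Many cells have small risk.** Consider the following probe. Read $h$ on $X_0$ to find its cell $c$, returning zero if there is none. Then test whether $h$ contains the certificate of $p_c$ for $Z$. Return $\max\{\ell_Z(p_c)-2\epsilon,0\}$ if it does, and zero otherwise.

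The probe is sound by Lemma 9. Within each cell, the test fails with probability at most $q\eta\le\epsilon$. For a bounded $n$, Lemma 4 therefore gives
$$
\mathbb E_S\,\mathbb E_{c\sim\mu}\,R(p_c)\le R^\star+4\epsilon.
$$
Call $c$ *good* if $R(p_c)\le R^\star+5\epsilon$. By Markov's inequality, the good cells have expected mass at least $\epsilon/2$. So, with probability at least $\epsilon/4$ over $S$, their mass is at least $\epsilon/4$. Fix such an $S$.

③ **Every point is rarely undefined.** Draw a cell $c\sim\mu$, and then two independent hypotheses from it. They agree on $X_0$, so they disagree at any fixed $z$ with probability at most $2\rho$. If $p_c$ is undefined at $z$, they disagree there with conditional probability at least $2\eta(1-\eta)\ge\eta$.

By Lemma 8, the partial classifiers of $\kappa$ independent cells are therefore all undefined at some common point with probability at most $\omega(2\rho)/\eta^\kappa$. Conditioning the cells to be good multiplies this bound by at most $(4/\epsilon)^\kappa$. By (2), there are partial classifiers $F_1,\dots,F_{N'}$ of good cells such that, at every point, fewer than $\kappa$ of them are undefined.

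④ **Every point rarely changes label.** For any indices $t_1<\dots<t_a$, there is a *missing pattern* $\pi\in\{0,1\}^a$: no $z$ has $(z,\pi_i)\in F_{t_i}$ for all $i$. Otherwise, identifying $[a]$ with $\{0,1\}^{d+1}$, the coordinate patterns would give $d+1$ points on which these partial classifiers take every labeling. By ①, $\mathcal H$ would shatter those points.

Color each $a$-subset by a missing pattern, and pass to a homogeneous subsequence of length $N$. Among any ordered blocks in it, fewer than $a$ can each contain both labels of a given point. Indeed, one index from each of $a$ such blocks would spell the missing pattern.

⑤ **Merging.** Apply Lemma 7 to this subsequence with $\Phi=R$. It gives $M=a+\kappa$ blocks such that $W:=F_{I_1}\cup\dots\cup F_{I_M}$ has $R(W)\le R^\star+6\epsilon$. By ③ and ④, every point has one defined label throughout some block. So $W$ contains a total classifier, and every such classifier has risk at most $R^\star+6\epsilon$.

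The learner need not know the blocks. It lists all unions of $M$ intersections of the sets $p_c$, and takes a total classifier from each union that contains one. The list has bounded size, so validation completes the proof. ∎

### 3.4 Lower Bounds

The implication $1\Rightarrow2$ is immediate. The remaining results use one construction. Fix a randomized rule that turns a set $J\subseteq[N]$ into an example. Let $\mathcal D_t$ be the law of the example when $J$ is a uniform subset of $[N]\setminus\{t\}$. Let $\bar{\mathcal D}$ be its law when $J$ is a uniform subset of $[N]$.

**Lemma 10 (Hidden index).** *Suppose that $h_1,\dots,h_N\in\mathcal H$ satisfy $R_{\bar{\mathcal D}}(f)\ge R_{\mathcal D_t}(h_t)+\Delta$ for all classifiers $f$ and all $t$. Then every learner with $n$ examples has expected excess risk at least $\Delta-\frac12\sqrt{2^n/N}$ under some $\mathcal D_t$.*

*Proof.* Choose $t$ uniformly, and reveal the sets $J_1,\dots,J_n$ behind the sample. Given these, $t$ is uniform on $V:=[N]\setminus\bigcup_iJ_i$. The set $J$ behind a test example then has density $2|V\setminus J|/|V|$ with respect to the uniform law. This density has variance $1/|V|$, so the two laws are within $1/(2\sqrt{|V|})$ in total variation.

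Finally, $|V|$ is distributed as $1+\operatorname{Bin}(N-1,2^{-n})$, so $\mathbb E[1/|V|]\le2^n/N$. Jensen's inequality gives the claim. ∎

In particular, a class is not learnable if the hypothesis of Lemma 10 holds for all $N$ with one $\Delta>0$.

In each construction below, we add to the domain an instance $x_W$ for every finite set $W$ of original points. We set $\mathcal U(x_W):=W$ and let all hypotheses vanish at $x_W$, which does not change the VC dimension. A coordinate *carries* $(W,y)$ if it equals $(x_W,y)$. Coordinates not mentioned carry $(\varnothing,0)$ and are never in error.

*Proof of Theorem 1, $2\Rightarrow3$.*

① **Monotonicity is necessary.** Suppose that $E\subseteq E'$ and $\phi(E)>\phi(E')$ for some $\phi\in\Gamma$. On $\{0,1,2,\dots\}$, let $h_t$ be the indicator of $\{0,t\}$, for $t\ge1$. This class has VC dimension one. Given $J$, produce an example with aggregator $\phi$ as follows.

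* With probability $1/2$, the coordinates in $E$ carry $(\{0\},1)$.
* With probability $1/4$, the coordinates in $E$ carry $(J,0)$.
* With probability $1/4$, those in $E$ carry $(\{0\},0)$, and those in $E'\setminus E$ carry $([N]\setminus J,0)$.

Then $R_{\mathcal D_t}(h_t)=\phi(E')/4$. If $f(0)=0$, then $R_{\bar{\mathcal D}}(f)\ge\phi(E)/2$. Otherwise, let $p$ be the probability that $f$ vanishes on a uniform subset of $[N]$. The second and third cases have expected losses at least $(1-p)\phi(E)$ and $p\,\phi(E)$. Lemma 10 applies with $\Delta=(\phi(E)-\phi(E'))/4$.

② **Making a ladder uniform.** Now let $\Gamma$ be monotone with $\operatorname{lad}_\epsilon(\Gamma)=\infty$. Given $N$, take a very long $\epsilon$-ladder for some $\phi\in\Gamma$, and color each pair $1\le s<t$ of its indices by $\lfloor8\phi(A_s\cup B_t)/\epsilon\rfloor$. Keep a homogeneous set of $N+2$ indices, renamed $0,\dots,N+1$. With $O:=A_0\cup B_{N+1}$ and $r:=\phi(O)$, homogeneity and monotonicity give
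$$
\phi(A_c\cup B_{c+1})\le r+\epsilon/8,\qquad\phi(A_c\cup B_c)\ge r+\epsilon\qquad(c\in[N]).\tag{3}
$$

③ **The hard problem.** Take points $a_u,b_u$ for $u\ge1$, and define
$$
h_t(a_u):=\mathbb 1\{u\le t\},\qquad h_t(b_u):=\mathbb 1\{u>t\}\qquad(t\ge1).
$$
This class has VC dimension one. To *attach* a point to a set of coordinates means to put it in the perturbation set of each of them. Given $J$, produce one of four examples. Each has aggregator $\phi$, and all its coordinates have the same label.

* Type I (probability $1/3$, label $1$): attach $a_1$ and $b_{N+1}$ to all coordinates.
* Type II (probability $1/3$, label $0$): attach $b_1$ to all coordinates.
* Type III (probability $1/6$, label $0$): attach $a_1$ to $O$. For each $c\in J$, attach $a_c$ to $A_c$ and $b_{c+1}$ to $B_c$.
* Type IV (probability $1/6$, label $1$): attach $b_1$ to $O$. For each $c\in[N]$, attach $b_c$ to $A_c$ and $a_c$ to $B_c$.

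Let $t\in[N]\setminus J$. Then $h_t$ makes no errors on types I and II, and its errors on types III and IV lie in $A_t\cup B_{t+1}$. By (3), $R_{\mathcal D_t}(h_t)\le r/3+\epsilon/24$.

④ **Every classifier pays for the ladder.** If $f$ errs on type I or II, then $R_{\bar{\mathcal D}}(f)\ge(r+\epsilon)/3$. Otherwise $f(a_1)=f(b_{N+1})=1$ and $f(b_1)=0$, so types III and IV each cost at least $r$. Let $c\in[N]$ be the largest index with $f(a_c)=1$.

If $f(b_{c+1})=1$, then type III costs at least $r+\epsilon$ whenever $c\in J$, which has probability $1/2$. If $f(b_{c+1})=0$, then $c<N$ and $f(a_{c+1})=0$, so type IV costs at least $r+\epsilon$.

In all cases, $R_{\bar{\mathcal D}}(f)\ge r/3+\epsilon/12$. Lemma 10 applies with $\Delta=\epsilon/24$. ∎

*Proof of Theorem 3.*

① **The aggregators.** For $m\ge1$, call a set *small* if it has at most $2^m$ elements. For $u\ge0$, the coordinates of $\phi_{m,u}$ are the small subsets of $[u]$. For a set $E$ of coordinates, let $\gamma(E)$ be the least size of a set $Y\subseteq[u]$ contained in no member of $E$, capped at $2^m$. If there is no such $Y$, put $\gamma(E):=2^m$. Define
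$$
\phi_{m,u}(E):=\tfrac1m\log_2\max\{\gamma(E),1\}.
$$
This is a monotone aggregator, and it equals one when all coordinates are in error. Let
$$
\Gamma:=\{\phi_{m,u}:m\ge1,\ 0\le u\le2^{g(m+1)+2}\}.
$$

② **The ladder dimension is finite.** Taking the union of two sets $Y$ shows that $\gamma(E\cup E')\le\gamma(E)+\gamma(E')$. Hence $\phi=\phi_{m,u}$ satisfies
$$
\phi(E\cup E')\le\max\{\phi(E),\phi(E')\}+1/m.
$$
At each step of an $\epsilon$-ladder, it follows that
$$
\max\{\phi(A_{t-1}),\phi(B_t)\}+\epsilon\le\max\{\phi(A_t),\phi(B_t)\}+1/m.
$$
If $m\ge2/\epsilon$, this forces $\phi(A_t)\ge\phi(A_{t-1})+\epsilon/2$, so the length is at most $2/\epsilon$. Only finitely many members of $\Gamma$ have $m<2/\epsilon$, and no ladder is longer than the number of coordinates. So $\operatorname{lad}_\epsilon(\Gamma)<\infty$.

③ **The hard class.** Let $m:=d-1$ and $N:=2^{g(d)+2}$. The points are the small subsets of $[N]$, and $h_t(Y):=\mathbb 1\{t\in Y\}$. Each of $j$ shattered points must contain $2^{j-1}$ indices, so the VC dimension is at most $m+1=d$. Given $J$, produce one of two examples with equal probability.

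* The aggregator is $\phi_{m,0}$. Its single coordinate has label $0$, and its perturbation set consists of all small subsets of $J$.
* The aggregator is $\phi_{m,N-|J|}$, with $[N-|J|]$ identified with $[N]\setminus J$. The coordinate $Y$ carries $(\{Y\},1)$.

If $t\notin J$, then $h_t$ is correct on the first example. None of its errors on the second contains $t$, so $\gamma\le1$ and its loss is again zero.

Given $f$, let $p$ be the probability that $f$ vanishes on all small subsets of a uniform subset of $[N]$. Under $\bar{\mathcal D}$, its expected losses on the two examples are at least $1-p$ and $p$. Lemma 10 applies with $\Delta=1/2$.

With at most $g(d)$ examples, the expected excess risk is therefore at least $1/4$. A learner that succeeds at $\epsilon=\delta=1/10$ would have expected excess risk at most $1/5$. ∎
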